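\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ux}{\underline{x}}
\newcommand{\ox}{\overline{x}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}

\title{A short proof that the maximal sample variance over random interval data is computable in almost linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximizing the sample variance of $n$ numbers confined to given intervals is NP-hard. Rada, \v Cern\'y and Sokol proved that on random data an algorithm of Ferson et al.\ nevertheless needs only $O(n^{1+\epsilon})$ steps on average, and that exponential running times are superexponentially rare. Their main theorem bounds the clique number $\omega$ of an associated interval graph. We derive the whole theorem from the inequality $\EE s^{\omega}\le 2ne^{\alpha s}$, where $\alpha$ is a constant and $s\ge 1$ is arbitrary. The inequality takes a few lines to prove, and each part of the theorem follows from one choice of $s$. The argument needs only a finite mean of the interval radii, and it lowers the bound on the average time to $O(n\log n)$.
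\end{abstract}

\noindent\textbf{Subject classification.} Quadratic programming, average-case analysis, random interval graphs.

\section{Introduction and motivation}

\subsection{Problem formulation}
Given vectors $\ux\le\ox$ in $\RR^n$, consider the problem
\begin{equation}\label{eq:problem}
\max_{\ux\le x\le\ox}V(x),\qquad\text{where}\quad
V(x)\coloneqq\frac1n\sum_{i=1}^n x_i^2-\Big(\frac1n\sum_{i=1}^n x_i\Big)^2 .
\end{equation}
Ferson, Ginzburg, Kreinovich, Longpr\'e and Aviles \cite{FGKLA} showed that it is NP-hard and gave an exact method for it, called the \emph{FGKLA algorithm}. Rada, \v Cern\'y and Sokol \cite{RCS} implemented the method in time $O(n\log n+n2^\omega)$. Here $\omega$ is the clique number of the intersection graph of the input intervals, after each has been shrunk $n$ times about its center. For random intervals and large $n$ they proved
\begin{equation}\label{eq:known}
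\EE 2^\omega\le 1+n^{\frac1{\log\log n}},\qquad
\EE\omega\le\frac32\Big(1+\frac{\log n}{\log\log n}\Big),\qquad
\Pr[\omega\ge\delta n]\le e^{-n\log\log n},
\end{equation}
where $\delta>0$ is arbitrary and fixed. Hence the average time is $O(n^{1+\epsilon})$ for every $\epsilon>0$. Throughout, time counts arithmetic operations and comparisons, and logarithms without a subscript are natural.

\subsection{Summary of results}

\paragraph{A shorter proof.}
The proof of \eqref{eq:known} in \cite{RCS} cuts the line into $n$ quantile cells and estimates, by integrating a tail bound for the radii, the probability that an interval meets a cell. It then applies a binomial tail bound, splits the series for $\EE2^\omega$ at a threshold, shows that the later terms decay geometrically, and estimates the first of them in a long computation.

We need none of these steps. We count the intervals that cover an \emph{endpoint} of a given interval. Once that interval is fixed, the count is a sum of independent indicators, and its generating function gives
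\[
\EE s^\omega\le 2ne^{\alpha s}\qquad\text{for all }s\ge1
\]
with a constant $\alpha$. Jensen's inequality at $s=\log n/\log\log n$ yields the first two bounds in \eqref{eq:known}. Markov's inequality at $s=n$ yields the third. The complete proof consists of the observation \eqref{eq:sandwich} and Section~\ref{sec:proof}.

\paragraph{Stronger conclusions from the same argument.}
At $s=2$, the same computation shows that the algorithm examines $O(n)$ candidate solutions on average, so its average time is $O(n\log n)$. The moment of order $1+\varepsilon$ that \cite{RCS} requires of the radii is replaced by the mean. We also obtain the optimal leading constants in the bounds on $\omega$ (Section~\ref{sec:sharp}).

\subsection{Motivation from statistics}
If measurements are rounded or have bounded errors, one knows only an interval $[\ux_i,\ox_i]$ for each value $x_i$. Problem \eqref{eq:problem} asks for the largest sample variance consistent with this knowledge. Since statistical data are usually modeled as random, the cost of solving a random instance is of direct interest.

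\subsection{Related work}
The closest work is \cite{RCS}, to which the probabilistic model and the bounds \eqref{eq:known} are due. We compare with its version of May 2022 and know of no simpler proof. An earlier version \cite{CRS} bounded $\omega$ through vertex degrees. Our argument resembles that one in working from the intervals themselves, and Section~\ref{sec:degrees} explains the difference. Xiang \cite{Xiang} solved \eqref{eq:problem} in time $O(n\log n)$ under a deterministic accuracy condition on the data. Other models of random interval graphs were studied by Scheinerman \cite{Sch} and Pippenger \cite{Pip}.

Our tools are classical. Pairwise intersecting intervals all contain their largest left endpoint, which is Helly's theorem on the line. Bounding a maximum by a sum of exponentials and then applying Jensen's inequality is the standard proof of maximal inequalities \cite[Section~2.5]{BLM}, often attributed to Pisier. The tail estimate is Chernoff's method. Adding up expected local costs is familiar from the analysis of bucket sort. Our contribution is to apply these tools at the random endpoints, where one sum controls both the clique number and the running time.

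\section{FGKLA Algorithm}\label{sec:algo}

Write $x_i^*\coloneqq\frac12(\ux_i+\ox_i)$ for the \emph{center} and $x_i^\Delta\coloneqq\frac12(\ox_i-\ux_i)$ for the \emph{radius} of the $i$th interval. The $i$th \emph{narrowed interval} is
\[
\bx_i^{1/n}=[l_i,u_i]\coloneqq\big[x_i^*-\tfrac1n x_i^\Delta,\ x_i^*+\tfrac1n x_i^\Delta\big].
\]
By an \emph{endpoint} we always mean one of the numbers $l_i,u_i$. For $t\in\RR$ and $s\ge1$ put
\[
F(t)\coloneqq\{j\mid t\in\bx_j^{1/n}\},\qquad
Z(s)\coloneqq\sum_{i=1}^n\big(s^{|F(l_i)|}+s^{|F(u_i)|}\big).
\]

The next theorem is essentially that of \cite{FGKLA,RCS}, except that the cost is left as a sum. We prove it in Section~\ref{sec:idea} so that our statements about running time are self-contained.

\begin{theorem}[correctness and cost]\label{thm:algo}
Algorithm~\ref{alg:fgkla}
\begin{enumerate}[label=(\alph*),nosep]
\item returns the optimal value of \eqref{eq:problem}, and
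\item runs in time $O(n\log n+Z(2))$.
\end{enumerate}
\end{theorem}

\begin{definition}
The \emph{FGKLA intersection graph} has vertices $1,\dots,n$, two of which are adjacent when their narrowed intervals meet. Its clique number is denoted by $\omega$.
\end{definition}

Every set $F(t)$ is a clique. Conversely, take any clique and choose its member $i$ with the largest $l_i$. Every member $j$ satisfies $l_j\le l_i\le u_j$, so the clique is contained in $F(l_i)$. The largest of the $2n$ terms of $Z(s)$ is therefore $s^\omega$, and
\begin{equation}\label{eq:sandwich}
s^\omega\le Z(s)\le 2n\,s^\omega\qquad(s\ge1).
\end{equation}
In particular, Theorem~\ref{thm:algo} contains the bound $O(n\log n+n2^\omega)$ of \cite{RCS}.

\subsection{Idea of the algorithm}\label{sec:idea}
The mean $t$ of an optimal solution determines all its coordinates outside $F(t)$. To state this precisely, let $X(t)$ be the set of vertices $x$ of the box $\ux\le x\le\ox$ such that
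\[
x_i=\ux_i\ \text{ whenever } u_i<t,\qquad x_i=\ox_i\ \text{ whenever } l_i>t .
\]

\begin{lemma}\label{lem:fix}
For some endpoint $a$, the set $X(a)$ contains a maximizer of \eqref{eq:problem}.
\end{lemma}

\begin{proof}
As $V$ is convex, some vertex $x$ is a maximizer. Let $\mu$ be its mean. Moving $x_i$ to the opposite end of $[\ux_i,\ox_i]$ adds $h=2(x_i^*-x_i)$ to it and changes $nV$ by
\[
2x_ih+h^2-2\mu h-\frac{h^2}{n}
=2h\Big(x_i^*-\frac h{2n}-\mu\Big)
=\begin{cases}
4x_i^\Delta(\mu-u_i)&\text{if }x_i=\ox_i,\\
4x_i^\Delta(l_i-\mu)&\text{if }x_i=\ux_i.
\end{cases}
\]
No such change is positive, so $x\in X(\mu)$. (A coordinate with $x_i^\Delta=0$ meets both conditions trivially.)

Let $a$ be an endpoint nearest to $\mu$. If $u_i<a$, then $u_i<\mu$, for otherwise $u_i$ would be nearer. Likewise, $l_i>a$ implies $l_i>\mu$. Hence $X(\mu)\subseteq X(a)$.
\end{proof}

\begin{algorithm}[ht]
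\caption{FGKLA algorithm}\label{alg:fgkla}
\begin{algorithmic}[1]
\STATE sort the endpoints and group them by their distinct values $a_1<\dots<a_m$
\STATE $x\coloneqq\ox$;\quad $S\coloneqq\emptyset$;\quad $M\coloneqq V(x)$
\FOR{$k=1,\dots,m$}
\STATE insert into $S$ each $i$ with $l_i=a_k$
\STATE for all choices of $x_i\in\{\ux_i,\ox_i\}$, $i\in S$, set $M\coloneqq\max\{M,V(x)\}$; then restore $x$
\STATE for each $i$ with $u_i=a_k$, delete $i$ from $S$ and set $x_i\coloneqq\ux_i$
\ENDFOR
\RETURN $M$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
(a) \emph{Correctness.} Whenever Line~5 is reached, $S=F(a_k)$, and $x_i$ equals $\ux_i$ if $u_i<a_k$ and $\ox_i$ otherwise. So Line~5 examines exactly $X(a_k)$, and Lemma~\ref{lem:fix} applies.

(b) \emph{Complexity.} Keep $S$ as a doubly linked list, and maintain $\sum_i x_i$ and $\sum_i x_i^2$. An insertion, a deletion, a change of one coordinate and an evaluation of $V$ then cost $O(1)$ each.

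Carry out Line~5 recursively. For an empty list, update $M$. For a list with first element $i$, process the rest of the list, set $x_i\coloneqq\ux_i$, process the rest again, and reset $x_i\coloneqq\ox_i$. This takes $O(2^{|F(a_k)|})$ steps, hence $O(Z(2))$ steps over all $k$. Sorting costs $O(n\log n)$, and everything else costs $O(n)$.
\end{proof}

\begin{remark}
The implementation in \cite{RCS} enumerates without recursion and omits endpoints outside the range of possible means. It too spends $O(2^{|F(a)|})$ steps at an endpoint $a$, so our time bounds apply to it as well.
\end{remark}

\section{A probabilistic model}\label{sec:model}

We now let the input be random.

\begin{assumption}[the probabilistic model]\label{ass:model}\hfill
\begin{enumerate}[label=(\Alph*),nosep]
\item The centers are i.i.d., and their distribution function is Lipschitz with constant $L$.
\item The radii are i.i.d.\ and nonnegative, with mean $\rho<\infty$.
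\item The sample of centers is independent of the sample of radii.
\end{enumerate}
\end{assumption}

This is the model of \cite{RCS} with (B) weakened: that paper assumes a finite moment of some order $1+\varepsilon>1$, which implies $\rho<\infty$. The constants $L$ and $\rho$ do not depend on $n$, and our asymptotic notation may depend on them.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:model} hold and fix $\delta>0$. For all sufficiently large $n$,
\begin{enumerate}[label=(\alph*)]
\item $\EE2^\omega\le1+n^{\frac1{\log\log n}}$ and $\EE\omega\le\frac32\big(1+\frac{\log n}{\log\log n}\big)$,
\item $\Pr[\omega\ge\delta n]\le e^{-n\log\log n}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[main result]\label{cor:main}
Under Assumption~\ref{ass:model}, the running time $T$ of Algorithm~\ref{alg:fgkla} satisfies $\EE T=O(n\log n)$, and thus $\EE T=O(n^{1+\epsilon})$ for every $\epsilon>0$. For fixed $\delta>0$ and sufficiently large $n$, we also have $\Pr[T\ge2^{\delta n}]\le e^{-n\log\log n}$.
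\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{sec:proof}

\begin{lemma}\label{lem:key}
Let $\alpha\coloneqq1+2L\rho$. For every $n\ge1$ and every $s\ge1$,
\[
\EE s^\omega\le\EE Z(s)\le2ne^{\alpha s}.
\]
\end{lemma}

\begin{proof}
The first inequality comes from \eqref{eq:sandwich}. For a fixed $t\in\RR$, conditioning on the radius and using (A) and (C) gives
\[
\Pr[j\in F(t)]=\Pr\big[\,|x_j^*-t|\le\tfrac1n x_j^\Delta\,\big]\le\EE\Big[\frac{2Lx_j^\Delta}{n}\Big]=\frac{2L\rho}{n}.
\]
Now let $t$ stand for $l_i$ or for $u_i$, and condition on the $i$th interval. This fixes $t$. The set $F(t)$ contains $i$, and the other $n-1$ indices belong to it independently, each with probability at most $2L\rho/n$. Consequently
\[
\EE s^{|F(t)|}\le s\Big(1+(s-1)\frac{2L\rho}{n}\Big)^{n-1}\le s\,e^{2L\rho s}\le e^{\alpha s}.
\]
Summing over the $2n$ terms of $Z(s)$ proves the lemma.
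\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take $s=\log n/\log\log n$, which exceeds $2$ for large $n$. Then $2^\omega=(s^\omega)^\theta$ with $\theta=\log2/\log s\in(0,1)$. Jensen's inequality for the concave functions $\log_2 y$ and $y^\theta$, followed by Lemma~\ref{lem:key}, gives
\begin{equation}\label{eq:mean}
\EE\omega\le\log_2\EE2^\omega\le\frac{\log\EE s^\omega}{\log s}\le\frac{\log(2n)+\alpha s}{\log s}=(1+o(1))\frac{\log n}{\log\log n},
\end{equation}
because $s=o(\log n)$ and $\log s\sim\log\log n$. For large $n$ the factor $1+o(1)$ is below $1/\log2=1.44\ldots$ Hence $\EE2^\omega\le n^{1/\log\log n}$ and $\EE\omega\le\frac32\log n/\log\log n$.

(b) Take $s=n$. By Markov's inequality and Lemma~\ref{lem:key},
\begin{equation}\label{eq:tail}
\Pr[\omega\ge\delta n]\le n^{-\delta n}\,\EE n^\omega\le 2n\,e^{\alpha n}\,n^{-\delta n}=e^{-\delta n\log n+O(n)},
\end{equation}
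which is at most $e^{-n\log\log n}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $s=2$. Lemma~\ref{lem:key} gives $\EE Z(2)\le2e^{2\alpha}n$, so $\EE T=O(n\log n)$ by Theorem~\ref{thm:algo}. Moreover, $T=O(n\log n+n2^\omega)$ by \eqref{eq:sandwich}. For large $n$, the event $T\ge2^{\delta n}$ therefore forces $\omega\ge\delta n/2$, and Theorem~\ref{thm:main}(b) applies with $\delta/2$.
\end{proof}

\begin{remark}
Markov's inequality at $s=k$ gives $\Pr[\omega\ge k]\le2n(e^\alpha/k)^k$ for all $n$ and all real $k\ge1$. With $k=\epsilon\log_2n$ for a fixed $\epsilon>0$, this shows that $T=O(n^{1+\epsilon})$ outside an event of probability $n^{-\Omega(\log\log n)}$.
\end{remark}

\section{Concluding remarks and comments}

The proofs above do not depend on this section.

\subsection{The leading constants are optimal}\label{sec:sharp}
Let the centers be uniform on $[0,1]$ and let all radii equal $1$. Divide $[0,1]$ into $n$ equal cells. Indices whose centers share a cell form a clique. So $\omega$ is at least the maximum load when $n$ balls are thrown independently and uniformly into $n$ bins. That load has expectation $(1+o(1))\log n/\log\log n$ (Gonnet \cite{Gonnet}; see also \cite{RS}). Hence every quantity in \eqref{eq:mean} is asymptotic to $\log n/\log\log n$.

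In particular, $\EE2^\omega$ outgrows every power of $\log n$ in this example. The average time $O(n\log n)$ thus cannot be deduced from the bound $O(n\log n+n2^\omega)$, which is why Theorem~\ref{thm:algo} keeps the sum $Z(2)$.

The leading term of the exponent in \eqref{eq:tail} is also exact for $0<\delta\le1$. Indeed, the first $\lceil\delta n\rceil$ centers all fall into the first cell with probability $n^{-\lceil\delta n\rceil}$.

\subsection{Why endpoints are used instead of degrees}\label{sec:degrees}
The argument in \cite{CRS} bounds $\omega-1$ by the maximum degree and treats the edges at a vertex as independent. In general they are independent only after conditioning on that vertex's interval, and their probability then depends on its length.

The degrees can in fact be large. Take centers uniform on $[0,1]$ and radii with $\Pr[x_i^\Delta>z]=z^{-2}$ for $z\ge1$. With probability tending to one, some radius exceeds $n^{1/3}$. The corresponding narrowed interval covers a part of $[0,1]$ of length at least $n^{-2/3}$, so the expected maximum degree is $\Omega(n^{1/3})$. The quantile cells of \cite{RCS} avoid this obstacle. Endpoints avoid it more cheaply, since the bound $2L\rho/n$ holds at every point, however long the interval that supplied the point.

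\subsection{Identical distributions are not needed}
Suppose only that the $n$ intervals are independent and that $\sum_j p_j(t)\le\lambda$ for all $t\in\RR$, where $p_j(t)\coloneqq\Pr[t\in\bx_j^{1/n}]$ and $\lambda$ is a constant. Given the $i$th interval, the conditional expectation of $s^{|F(t)|}$ at either of its endpoints $t$ is
\[
s\prod_{j\ne i}\big(1+(s-1)p_j(t)\big)\le e^{(1+\lambda)s}.
\]
So Lemma~\ref{lem:key} holds with $\alpha=1+\lambda$, and Theorem~\ref{thm:main} and Corollary~\ref{cor:main} follow as before.

\end{document}
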